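# Efficiently Bounding Representative Subgroups, One Size at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Representative subgroup discovery looks for parts of a dataset that score highly on a numeric target while mirroring the whole dataset on a control variable. Exact search for such subgroups relies on a tight optimistic estimator. Kalofolias, Boley and Vreeken showed that this estimator can be computed in $O(n\log n)$ time when the control is binary and balanced.

We give a simpler proof of their result. Among subsets of one fixed size, both factors of the objective are concave in the class count, so one binary search per size suffices. The argument has a single short lemma and does not need balanced classes. With one further lemma, we reduce the running time to $O(n)$ on sorted input.

## I. Introduction

Subgroup discovery searches for describable parts of a population in which a target variable is unusually high. Often such a finding is useful only if it is not explained by a known factor, or does not favour one protected class. Kalofolias, Boley and Vreeken [1] therefore multiply the usual impact score by a factor that rewards resemblance to the population on a control variable.

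To optimise this score by branch-and-bound, one needs the best score of any subset of a given subgroup. The main result of [1] is that, for a balanced binary control, this maximum over exponentially many subsets can be found in $O(n\log n)$ time.

The proof in [1] arranges the subsets in a grid, indexed by their two class counts, and searches along rows or columns. There the representativeness factor is concave on one side of the diagonal and convex on the other. The proof therefore constructs an optimal path through the grid, establishes two domination lemmas, and examines six regions to confine the optimum to a triangle. It then shows concavity along the lines that cover this triangle.

In this work we search along the anti-diagonals instead, that is, we fix the size of the subset. The class proportion is then linear in the class count, and representativeness is concave along the entire line. The path, the domination lemmas, the regions and the triangle all become unnecessary.

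The complete proof is in Secs. III-B and III-C. The appendix contains two additions that it does not use: a linear time bound, and a short proof of the triangle property itself.

## II. Preliminaries

In this section we fix the setting and recall the one inequality on which the proof rests.

### A. Subgroups and optimistic estimators

We are given a finite **population** $P$, a non-constant **target** $y:P\to\mathbb R$ with mean $\bar y_P$, and a binary **control** $c:P\to\{1,2\}$. For $R\subseteq P$, let $n_k(R)$ be the number of items of class $k$ in $R$. The **impact** of a non-empty set $R$ is

$$
f_{\rm ct}(R)=\frac{|R|}{|P|}\cdot\frac{\bar y_R-\bar y_P}{\max_P y-\bar y_P}=\sum_{e\in R}w(e),
\qquad
w(e):=\frac{y(e)-\bar y_P}{|P|\,(\max_P y-\bar y_P)} .
$$

We call $w(e)$ the **weight** of $e$. The **tight optimistic estimator** [3] of an objective $f$ at a non-empty subgroup $Q\subseteq P$ is

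$$
\hat f(Q):=\max\{f(R):\emptyset\ne R\subseteq Q\}.
$$

Population statistics are computed once, in advance. As in [1], evaluating the objective from a weight sum and two class counts takes constant time.

### B. Concave sequences

A sequence on an interval of integers is **concave** if its increments are non-increasing. It is **single-peaked** if it increases strictly up to some index and never increases afterwards, where either part may be empty. Concave sequences are single-peaked. The maximum of a single-peaked sequence can be found by binary search for the first increment that is not positive.

For $s,r\ge0$ and $\gamma\in[0,1)$, with $0^0=1$, the weighted inequality of arithmetic and geometric means gives

$$
s^{1-\gamma}r^{\gamma}=\inf_{z>0}\big((1-\gamma)z^{\gamma}s+\gamma z^{\gamma-1}r\big). \tag{1}
$$

The infimum is attained at $z=r/s$ if $s,r>0$, and is approached as $z\to0$ or $z\to\infty$ otherwise. Non-negative combinations and pointwise infima preserve concavity. Hence *the weighted geometric mean of two non-negative concave sequences is concave*.

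## III. Bounding Representative Subgroups

We first state the objective. We then reduce its maximisation to one sequence per subset size, and show that each of these sequences is single-peaked.

### A. The controlled impact function

Let $\theta=n_1(P)/|P|$. The **representativeness** of $R$ is one minus the normalised total variation distance between the class distributions of $R$ and $P$:

$$
f_{\rm r}(R)=\phi\Big(\frac{n_1(R)}{|R|}\Big),\qquad
\phi(x)=1-\frac{|x-\theta|}{\max\{\theta,1-\theta\}} .
$$

For balanced classes this is $\phi(x)=1-|1-2x|$, the factor analysed in [1, Sec. III-C]. We will use only that $\phi:[0,1]\to[0,1]$ is concave.

For $\gamma\in[0,1)$, the **controlled impact function** is $f(R)=G(f_{\rm ct}(R),f_{\rm r}(R))$, where

$$
G(s,r):=\begin{cases}s^{1-\gamma}r^\gamma & s\ge0,\\ s& s<0.\end{cases}
$$

The first line is the objective of [1]. The second covers negative impact, where the fractional power is undefined, and ensures that $f=f_{\rm ct}$ when $\gamma=0$. If negative impact is instead truncated to zero, as in [2], the estimator is simply $\max\{0,\hat f(Q)\}$. Note that $G$ is non-decreasing in both arguments.

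### B. Searching by subset size

Fix $Q$, and write $n=|Q|$ and $n_k=n_k(Q)$. Let $a_1\ge\dots\ge a_{n_1}$ and $b_1\ge\dots\ge b_{n_2}$ be the weights of its items of class 1 and class 2. For each size $m\in\{1,\dots,n\}$, the possible numbers of class-1 items form the integer interval

$$
D_m:=\{i:0\le i\le n_1,\ 0\le m-i\le n_2\}.
$$

For $i\in D_m$ we define

$$
s_m(i):=\sum_{k=1}^{i}a_k+\sum_{k=1}^{m-i}b_k,\qquad
r_m(i):=\phi(i/m),\qquad
F_m(i):=G\big(s_m(i),r_m(i)\big).
$$

The following reduction is due to [1, Prop. 1]. We include its proof.

**Proposition 1.** $\displaystyle \hat f(Q)=\max_{1\le m\le n}\ \max_{i\in D_m}F_m(i)$.

*Proof.* All subsets with $i$ items of class 1 and $m-i$ items of class 2 have representativeness $r_m(i)$. Their largest impact is $s_m(i)$, attained by the heaviest items of each class. As $G$ is non-decreasing in the impact, their best score is $F_m(i)$. ∎

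### C. A linearithmic algorithm for binary controls

We can now state the key observation.

**Lemma 2.** *For every $m$, the sequence $F_m$ is single-peaked on $D_m$.*

*Proof.* The increments $s_m(i+1)-s_m(i)=a_{i+1}-b_{m-i}$ are non-increasing in $i$, so $s_m$ is concave. The sequence $r_m$ is concave because it samples $\phi$ at equally spaced points.

If $s_m$ is negative everywhere, then $F_m=s_m$ and we are done. Otherwise $J=\{i:s_m(i)\ge0\}$ is a non-empty interval, on which $F_m$ is non-negative and, by (1), concave. Outside $J$ we have $F_m=s_m<0$, and by concavity $s_m$ strictly increases before $J$ and strictly decreases after it. Thus $F_m$ rises strictly into $J$, is concave on $J$, and falls after $J$. ∎

The main result of [1] is the balanced case of the next theorem.

**Theorem 3.** *For a binary control with any class proportions, and any $\gamma\in[0,1)$, the tight optimistic estimator $\hat f(Q)$ can be computed in $O(n\log n)$ time.*

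*Proof.* Sort the weights and store the prefix sums of $a$ and $b$. Each value $F_m(i)$ then costs constant time. By Lemma 2, one binary search finds $\max_i F_m(i)$ in $O(\log n)$ time. By Proposition 1, the largest of these $n$ maxima is $\hat f(Q)$. ∎

### D. A linear algorithm for sorted input

The algorithm of [1] receives its items sorted by target value. In that setting we can also remove the logarithm, by starting each search from the result of the previous one.

Fix an ordering of $Q$ by non-increasing weight, and let $t_m\in D_m$ be the number of class-1 items among the first $m$. Let $u_m$ be the smallest maximiser of $F_m$ on $\{i\in D_m:i\ge t_m\}$. By Lemma 2, $F_m$ is non-increasing from $u_m$ onwards. As the size grows, this maximiser advances by at most one step (the proof is in Appendix A).

**Lemma 4.** *For $1\le m<n$ we have $u_{m+1}\le u_m+1$.*

This suggests the following sweep.

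> **Algorithm 1: Sweep over sizes**
>
> 1. $i\gets0$; $v\gets-\infty$
> 2. **for** $m=1,\dots,n$ **do**
> 3. &emsp; $i\gets\min\{i+1,n_1\}$
> 4. &emsp; **while** $i>t_m$ and $F_m(i-1)\ge F_m(i)$ **do** $i\gets i-1$
> 5. &emsp; $v\gets\max\{v,F_m(i)\}$
> 6. **return** $v$

**Theorem 5.** *If $Q$ is sorted by target value, $\hat f(Q)$ can be computed in $O(n)$ time.*

*Proof.* One pass yields the prefix sums and all $t_m$. We show by induction that round $m$ ends with $i=u_m$.

After line 3 we have $u_m\le i\le\min\{m,n_1\}$. This is immediate for $m=1$, and follows from Lemma 4 for $m>1$. Line 4 continues while $i>u_m$, since $F_m$ is non-increasing from $u_m$ onwards. It stops at $u_m$, by the minimality of $u_m$.

The sweep therefore maximises $F_m(i)$ over all $m$ and all $i\ge t_m$. A second sweep, with the classes exchanged and $\phi(x)$ replaced by $\phi(1-x)$, covers all $i\le t_m$. In each sweep $i$ stays non-negative and is incremented at most $n$ times, so it is decremented at most $n$ times. ∎

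## IV. Related Work

The closest work is that of Kalofolias et al. [1]. The objective, the balanced case of Theorem 3 and Proposition 1 are theirs, as is the idea of combining two concave factors to permit a logarithmic search along a line. Our contribution is the choice of lines, which removes the need to locate the optimum beforehand. The subject is taken up again in the dissertation of Kalofolias [5]. We have not been able to compare with its treatment, which may already cover unbalanced classes, and so we claim no priority for that extension.

Fixing the subset size is a standard device for objectives without a control variable. In the estimation by ordering of Lemmerich et al. [4], generalised by Boley et al. [2], the best subset of each size consists of the top items. With a binary control, a one-parameter family of candidates remains for each size, and Lemma 2 shows how to search it.

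Our linear algorithm follows a pattern from Boley et al. [2, Thm. 3]. For dispersion-corrected objectives, they show that the optimal size changes by at most three between consecutive medians. Constraints between the maximisers of neighbouring subproblems also underlie monotone matrix searching [6]. We use none of these results in our proofs.

## V. Discussion

Both algorithms need only that $\phi$ is concave, non-negative and computable in constant time. Total variation may therefore be replaced by other bounded convex divergences, such as the squared Hellinger distance.

For a fixed number $K\ge2$ of classes, one can fix the size and $K-2$ of the class counts. Both factors are concave in the remaining free count, so the proof of Lemma 2 applies unchanged. This gives $O(n^{K-1}\log n)$ time, compared with $O(n^K)$ in [1].

Our bounds concern a single evaluation of the estimator. Its value, and hence the pruning it achieves, is the same as in [1]. We have not measured running times.

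## VI. Conclusion

We gave a short proof that the tight optimistic estimator of the controlled impact function can be computed in $O(n\log n)$ time. At a fixed subset size, the objective is the weighted geometric mean of two concave sequences wherever the impact is non-negative, and so it has a single peak. This holds for all class proportions, and following the peak from one size to the next takes linear time in total.

## Appendix

Neither of the following arguments is needed for Theorem 3.

### A. Proof of Lemma 4: movement of the maximiser

Suppose that $i:=u_{m+1}-2\ge u_m$, and put $j=m-i$. From $i\ge t_m$ and $i+2\in D_{m+1}$ we get $i,i+1\in D_m$. Also $i+1\ge t_m+1\ge t_{m+1}$, so the minimality of $u_{m+1}$ gives

$$
F_{m+1}(i+1)<F_{m+1}(i+2). \tag{2}
$$

We will deduce that $F_m(i)<F_m(i+1)$. This is a contradiction, because $F_m$ is non-increasing from $u_m$ onwards. Let $\lambda=m/(m+1)$.

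*Impact.* Since $i\ge t_m$, the item of weight $b_j$ is among the first $m$ items of $Q$, and the item of weight $a_{i+1}$ is not. Hence $a_{i+2}\le a_{i+1}\le b_j$. Write $s=s_m(i+1)$ and $s'=s_{m+1}(i+2)=s+a_{i+2}$. Then

$$
s_m(i)=s+\delta,\qquad s_{m+1}(i+1)=s'+\delta',\qquad
0\le\delta:=b_j-a_{i+1}\le\delta':=b_j-a_{i+2}.
$$

The step in (2) thus raises the score without raising the impact. This forces $s'>0$, $\gamma>0$ and $r_{m+1}(i+1)<r_{m+1}(i+2)$.

None of the $m$ terms of $s$ is smaller than $a_{i+2}$, so $s/m\ge s'/(m+1)>0$. By Bernoulli's inequality,

$$
\frac{s_{m+1}(i+1)}{s_{m+1}(i+2)}=1+\frac{\delta'}{s'}\ \ge\ 1+\lambda\frac{\delta}{s}\ \ge\ \Big(\frac{s_m(i)}{s_m(i+1)}\Big)^{\lambda}. \tag{3}
$$

*Representativeness.* Since $i+1\le m$, we have

$$
\frac im<\frac{i+1}{m+1}<\frac{i+1}m\le\frac{i+2}{m+1}.
$$

The function $\phi$ is concave, non-negative, and positive at the last of these points. It is therefore positive at the middle two. If $\phi(i/m)=0$, then $F_m(i)=0<F_m(i+1)$, as required.

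Otherwise $\log\phi$ is finite and concave between the first and last points. Its chord over $[\frac{i+1}{m+1},\frac{i+2}{m+1}]$ then has slope at most that of its chord over $[\frac im,\frac{i+1}m]$. Equivalently,

$$
\frac{r_{m+1}(i+1)}{r_{m+1}(i+2)}\ \ge\ \Big(\frac{r_m(i)}{r_m(i+1)}\Big)^{\lambda}. \tag{4}
$$

Raising (3) to the power $1-\gamma$ and (4) to the power $\gamma$, multiplying, and using (2), we obtain

$$
1>\frac{F_{m+1}(i+1)}{F_{m+1}(i+2)}\ge\Big(\frac{F_m(i)}{F_m(i+1)}\Big)^{\lambda}.
$$

Hence $F_m(i)<F_m(i+1)$. ∎

### B. A direct proof of the sufficient search triangle

The structural result [1, Prop. 3] also has a short proof.

**Proposition 6.** *Let $\theta=1/2$, and let $(p,q)$ be the class counts of a non-empty subset of $Q$ of maximum impact, with the classes named so that $p\le q$. Then $\hat f(Q)$ is attained by a subset whose class counts $(i,j)$ satisfy $p\le i\le j\le q$.*

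*Proof.* If all weights are negative, then $f=f_{\rm ct}$ and $(p,q)$ is optimal. Otherwise the prefix sums of $a$ peak at $p$, and those of $b$ peak at $q$. Moving $i$ towards $p$, or $j$ towards $q$, is then always feasible and never lowers the best attainable impact. Representativeness equals $2\min\{i,j\}/(i+j)$, which is increasing in the ratio of the smaller count to the larger.

Take optimal counts $(i,j)\neq(0,0)$, and replace each by the nearest point of $[p,q]$. This moves $i$ towards $p$ and $j$ towards $q$. The subset stays non-empty, because $q\ge1$. The ratio does not drop: either the two counts become equal, or the smaller does not decrease and the larger does not increase.

If now $i>j$, raise $j$ to $i$. This again moves $j$ towards $q$, and gives representativeness 1. The resulting counts lie in the triangle, and neither factor has decreased. ∎
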